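# Commitment With Optimal Regret: The Minimax Rate of Online Learning in Stackelberg Security Games

Claude

*Autonomous unpublished manuscript*

In a repeated *Stackelberg security game*, a defender protects $n$ targets against $T$ successive attackers, each of one of $k$ known types. Balcan, Blum, Haghtalab, and Procaccia showed that a defender who sees only the attacked targets can achieve regret $O(T^{2/3}nk\log^{1/3}(nk))$. Later work reduced the dependence on $T$ to $\sqrt T$, but left a gap of more than $\sqrt k$ between the upper and lower bounds. We close this gap, including the logarithms. For $n\ge6$, $k\ge2$, and $T\ge k^3$, the minimax regret is

$$\Theta\Big(\sqrt{T\,k\,\min\{n,k\}\,\log(2+k/n)}\Big).$$

The upper bound holds for all $n,k,T$, arbitrary schedules, and adaptive adversaries. The lower bound holds with one resource and i.i.d. attackers. We also determine the minimax regret when types are observed, which is smaller by a factor of $\Theta(\sqrt k)$.

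Key Words and Phrases: Stackelberg security games, minimax regret, partial information

## 1. INTRODUCTION

A *Stackelberg security game* is played by a *defender*, who deploys security resources at random, and an *attacker*, who learns how often each target is covered and then strikes where he expects to gain most. The best deployment depends on what the attacker values, and a security agency seldom knows in advance which kind of attacker it will meet.

Balcan et al. [2015] treated this uncertainty as a problem of online learning. They proved that a defender can do almost as well as the best fixed deployment, even if she never learns who attacked. This paper determines how much the learning must cost.

### 1.1. Model and Conceptual Contributions

We keep the model of Balcan et al. In each round the defender commits to a mixed strategy, and an attacker from a known list of types best-responds. With *full information* she then sees his type. With *partial information* she sees only his target. Her *regret* is her shortfall relative to the best mixed strategy in hindsight. We ask:

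> *What is the smallest achievable regret, up to a universal constant, as a function of the numbers of targets, types, and rounds?*

The partial information problem is known to reduce to a linear bandit in dimension $k$. One might hope to do much better than this reduction, because the attacked target reveals more than a payoff does, and because best responses in security games are highly structured. We show that in the worst case these advantages save only logarithmic factors, and we identify which ones.

### 1.2. Overview of Our Results

Throughout the paper,

$$D=\min\{n,k\}\,\ln(2+k/n),$$

and all constants hidden by asymptotic notation are universal.

Our main result is that the minimax regret with partial information is $\Theta(\sqrt{TkD})$. Theorem 6.1 gives the upper bound for every game and horizon, in expectation and with high probability. Theorem 7.1 gives the lower bound for $n\ge6$, $k\ge2$, and $T\ge k^3$. With full information the minimax regret is $\Theta(\min\{T,\sqrt{TD}\})$ for all $n\ge3$, $k\ge2$, and $T$ (Theorems 5.1 and 7.2).

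The upper bounds rest on a counting theorem: a security game has at most $2^{O(n)}\binom{k+2n}{2n}$ best-response regions (Theorem 4.1). For $k=O(n)$ this is $2^{O(n)}$, whereas counting cells of a hyperplane arrangement gives $2^{O(n\log n)}$.

### 1.3. Related work

Balcan et al. [2015] obtain regret $O(\sqrt{Tn^2k\log(nk)})$ with full information and $O(T^{2/3}nk\log^{1/3}(nk))$ with partial information. Three later papers are closest to ours.

1. Bernasconi et al. [2023] reduce the problem to linear bandits and obtain $O(k^{3/2}\sqrt{T\log T})$. Their reduction, combined with the algorithm of Zimmert and Lattimore [2022], gives $O(k\sqrt{T\log T})$, even against adaptive adversaries.
2. Chen et al. [2026] study a model with several attackers. For one attacker their bound is $O(\sqrt{Tkn\log(nk)})$. It is stated for an oblivious adversary, coverage vectors in the simplex, and ties broken in the defender's favor.
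3. Personnat et al. [2025] study i.i.d. types in general Stackelberg games. For one follower and $L$ leader actions, they prove a lower bound of $\Omega(\sqrt{T\min\{L,k\}})$. This is a full information bound, and we know of no stronger earlier one for partial information.

Our lower bound exceeds the third bound, with $L=n$, by a factor of order $\sqrt{k\log(2+k/n)}$. Our upper bound improves on the first two when $k\le n^{1+o(1)}$. For example, at $k=n$ they give $n\sqrt{T\log n}$ and we give $n\sqrt T$. When $k\ge n^{1+\Omega(1)}$, our upper bound has the order obtained by Chen et al. In that range we remove their restrictions and prove that the order is optimal. With full information, Daskalakis and Syrgkanis [2016] already achieve $O(\sqrt{kT})$, which is our upper bound when $k\le n$.

Our proofs borrow several ideas.

- In Section 4, the comparison of two tie graphs is a form of the decomposition lemma for matching markets [Demange and Gale 1985]. The halving argument follows bounds for parametric shortest paths and matchings [Gusfield 1980; Hrubeš and Yehudayoff 2021]. The random-order count adapts the proof by Palmer and Pálvölgyi [2021] of the exponential bound on stable matchings due to Karlin et al. [2018].
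- Section 6 uses the standard linear bandit estimator with an exploration design [Dani et al. 2007; Bubeck et al. 2012] and an optimistic bias [Bartlett et al. 2008; Zimmert and Lattimore 2022].
- Section 7 places many tasks under one source of noise, as do Dani et al. [2007] and Cohen et al. [2017]. It also uses the truncated second moment method, and boxes of equal volume but different shapes as in Roth [1954]. Ito [2024] obtains logarithmic factors in lower bounds for contextual linear bandits, where the action vectors may be chosen freely.

## 2. PRELIMINARIES

A repeated security game has the following components.

- A horizon $T$, targets $[n]$, and attacker types $[k]$.
- A set $\mathcal P\subseteq[0,1]^n$ of feasible *coverage vectors*, determined by the defender's resources and schedules. We identify a mixed strategy with its coverage vector. Our upper bounds allow any nonempty $\mathcal P$.
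- The defender's utility $U_d(i,p)=u_d^c(i)p_i+u_d^u(i)(1-p_i)$ when target $i$ is attacked.
- For each type $j$, a utility $U_j(i,p)=u_j^c(i)p_i+u_j^u(i)(1-p_i)$.

All payoffs lie in $[-1,1]$ and are known to the defender. Type $j$ attacks a target $b_j(p)$ that maximizes $U_j(\cdot,p)$, and breaks ties by a known fixed order.

The *pattern* of $p$ is the map $j\mapsto b_j(p)$. Let $\Sigma$ be the set of patterns of points of $\mathcal P$. Its elements index the nonempty best-response regions.

## 3. PROBLEM FORMULATION

In round $t$ the defender picks $p_t\in\mathcal P$ and the adversary picks a type $a_t$. The defender observes $a_t$ under full information, and $b_{a_t}(p_t)$ under partial information. Her regret is

$$R_T=\sup_{p\in\mathcal P}\sum_{t=1}^TU_d(b_{a_t}(p),p)-\sum_{t=1}^TU_d(b_{a_t}(p_t),p_t).$$

An *adaptive* adversary may base $a_t$ on everything that happened before round $t$. An *oblivious* adversary chooses the sequence independently of the defender's play.

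### 3.1. Methodology

We represent each strategy by a distribution over sets of types. Define

$$v_j(p)=\tfrac12\big(1+U_d(b_j(p),p)\big),\qquad S(p,z)=\{j:v_j(p)\ge z\}\quad(0<z\le1).$$

Let $\mathcal F$ be the family of all these *level sets*, and let $\nu_p$ be the distribution of $S(p,z)$ for uniform $z$. With $y_t(S)=\mathbf 1[a_t\in S]$, we have

$$v_{a_t}(p)=\langle\nu_p,y_t\rangle.\tag{1}$$

Fix a finite set $\mathcal E\subseteq\mathcal P$ that contains, for each of the $k^T$ type sequences, a strategy within $1$ of the supremum in $R_T$. Let $\mathcal Q$ be the convex hull of $\{\nu_p:p\in\mathcal E\}$. To *play* $q\in\mathcal Q$ means to write $q$ as a mixture of these $\nu_p$ and draw $p$ with the mixture weights. Our bounds will depend on $|\mathcal F|$ and not on $|\mathcal E|$.

We use three standard facts.

**PROPOSITION 1.** *Let $q_1$ be the relative entropy projection of the uniform distribution on $\mathcal F$ onto $\mathcal Q$. Let $q_{t+1}$ be the projection of the distribution proportional to $q_te^{\eta f_t}$, where $\eta>0$ and $f_t:\mathcal F\to\mathbb R$ satisfies $\eta f_t\le1$. Then for all $q\in\mathcal Q$,*

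$$\sum_t\langle q-q_t,f_t\rangle\le\frac{\ln|\mathcal F|}\eta+\eta\sum_t\langle q_t,f_t^2\rangle.$$

Indeed, the Pythagorean inequality for these projections [Csiszár 1975] and the bound $e^x\le1+x+x^2$ for $x\le1$ give

$$\mathrm{KL}(q\|q_{t+1})\le\mathrm{KL}(q\|q_t)-\eta\langle q-q_t,f_t\rangle+\eta^2\langle q_t,f_t^2\rangle.$$

Sum over $t$ and use $\mathrm{KL}(q\|q_1)\le\ln|\mathcal F|$.

Identify sets of types with vectors in $\{0,1\}^k$, and put $M(q)=\sum_Sq(S)SS^\top$. Inverses of these matrices are taken on the span of $\mathcal F$.

**PROPOSITION 2** [Kiefer and Wolfowitz 1960]. *There is a distribution $\pi$ on $\mathcal F$ such that $M(\pi)$ is invertible on the span of $\mathcal F$ and $S^\top M(\pi)^{-1}S\le k$ for all $S\in\mathcal F$.*

**PROPOSITION 3.** *Let $X_t\le1$ be bounded adapted random variables, and let $\mathbb E_t$ denote expectation given the past. With probability at least $1-\delta$,*

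$$\sum_{t\le T}X_t\le\sum_{t\le T}\big(\mathbb E_tX_t+\mathbb E_tX_t^2\big)+\ln(1/\delta).$$

This follows from Markov's inequality, because $\mathbb E_te^{X_t}\le\exp(\mathbb E_tX_t+\mathbb E_tX_t^2)$.

## 4. CHARACTERISTICS OF THE BEST-RESPONSE REGIONS

In this section we bound the number of patterns, and hence the number of level sets.

**THEOREM 4.1.** *There is a universal constant $C$ such that every security game satisfies $|\Sigma|\le C^n\binom{k+2n}{2n}$.*

**COROLLARY 4.2.** $\ln|\mathcal F|=O(D)$.

PROOF. If $k\le n$, use $|\mathcal F|\le2^k$. Otherwise, note that each level set is the preimage of a set of targets under a pattern. Hence $|\mathcal F|\le2^n|\Sigma|\le(2C)^n\big(e(1+k/(2n))\big)^{2n}$. □

To prove the theorem, we first normalize the game. Choose one witness $p$ for each pattern. Add small bonuses to the attackers' utilities, following their tie-breaking orders, so that all best responses at the witnesses are strict. Further small perturbations then preserve these responses, so we may assume that no utility has slope zero.

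Next replace each target $i$ by two targets, with coordinates $p_i$ and $1-p_i$. The utility of a type for $i$ is increasing in one of these coordinates. Keep it at that copy, and give him the dominated utility $x\mapsto x-10$ at the other. Finally, let all $2n$ coordinates vary freely.

It now suffices to count the patterns realized by strict best responses when the utilities are increasing affine functions $f_{ji}(x_i)$ and $x\in[0,1]^{2n}$. By perturbing the intercepts, we may also assume general position:

**(G)** For each type $j$, choose a nonempty set $N_j$ of targets, and write $|N_j|-1$ equations stating that the values $f_{ji}(x_i)$, $i\in N_j$, are equal. Add equations $x_i=0$ or $x_i=1$ for some distinct targets. If this system is solvable, then its linear parts are independent.

To justify (G), observe that a dependence among the linear parts must involve a tie equation. Solvability then forces a nonconstant affine function of the intercepts to vanish. We therefore only need to avoid finitely many hyperplanes.

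Let $U$ be a set of targets, $J$ a set of types, and $x\in[0,1]^U$. Define the *heights*

$$h_i(x)=x_i\quad(i\in U),\qquad h_j(x)=\max_{i\in U}f_{ji}(x_i)\quad(j\in J).$$

The *tie graph* $G(x)=G_{U,J}(x)$ is the bipartite graph that joins each $j\in J$ to his maximizers in $U$. By (G), it has at most $|U|+|J|$ edges.

**LEMMA 4.3.** *For $x,x'\in[0,1]^U$, let $I=\{i:x_i>x'_i\}$ and $Y=\{j:h_j(x)>h_j(x')\}$. In $G(x')$, all neighbors of $I$ lie in $Y$. In $G(x)$, all neighbors of $Y$ lie in $I$.*

PROOF. If $j$ is adjacent to $i\in I$ in $G(x')$, then $h_j(x)\ge f_{ji}(x_i)>f_{ji}(x'_i)=h_j(x')$. If $j\in Y$ is adjacent to $i$ in $G(x)$, then $f_{ji}(x_i)=h_j(x)>h_j(x')\ge f_{ji}(x'_i)$, so $i\in I$. □

We count paths in tie graphs, then unions of cycles, and finally vertices of regions.

**LEMMA 4.4.** *Let $|J|=\ell\ge1$ and $|U|=\ell+1$. Call a Hamiltonian path on $U\cup J$ feasible if it is contained in some $G_{U,J}(x)$. There are at most $8000^\ell$ feasible paths.*

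PROOF. We may view a feasible path as a path on $U$ whose edges are labeled by the types. Suppose that feasible paths $P,P'$ lie in $G(x),G(x')$, and that $x$ and $x'$ agree in some coordinate. We claim that $x=x'$. If not, then after possibly exchanging them, the set $I$ of Lemma 4.3 is a nonempty proper subset of $U$. At least $|I|$ edges of $P'$ touch $I$, so $|Y|\ge|I|$. At most $|I|-1$ edges of $P$ lie inside $I$, so $|Y|\le|I|-1$. This is a contradiction.

A Hamiltonian path uses two edges of the tie graph at each type, and the tie graph has at most $2\ell+1$ edges. So one tie graph contains at most three Hamiltonian paths. Fix a target $i$, and associate with each feasible $P$ the compact interval $\{x_i:P\subseteq G(x)\}$. By the claim, no number lies in more than three of these intervals.

Let $N(\ell)$ be the largest number of feasible paths over all choices of $U$ and $J$. Clearly $N(1)\le1$. For $\ell\ge2$, cut each feasible path at a target $i$ into halves with $\lfloor\ell/2\rfloor$ and $\lceil\ell/2\rceil$ types. There are at most $(\ell+1)4^\ell\le8^\ell$ choices for $i$ and the node sets of the halves. Each half is feasible on its own node set. Their intervals at $i$ intersect, so one interval contains the left endpoint of the other. By induction,

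$$N(\ell)\le3\cdot8^\ell\big(N(\lfloor\ell/2\rfloor)+N(\lceil\ell/2\rceil)\big)\le6\cdot8^\ell\cdot8000^{2\ell/3}\le8000^\ell.\qquad\square$$

**LEMMA 4.5.** *Let $|U|=|J|=u$, and let $\mathcal X$ be the set of $x\in[0,1]^U$ for which $G_{U,J}(x)$ is 2-regular. Then $|\mathcal X|\le(200e^3)^{2u}$.*

PROOF. We consider only cycles that occur in $G(x)$ for some $x\in\mathcal X$. They have four properties.

(a) *A cycle determines the heights of its nodes.* By (G), its tie equations are independent, and there are as many of them as it has targets.

(b) *At most $100^s$ cycles have a given set of $s$ nodes.* Deleting a fixed type leaves a feasible path that determines the cycle, so Lemma 4.4 applies.

(c) *For $x,x'\in\mathcal X$, the sign of $h_v(x)-h_v(x')$ is constant along each cycle of either tie graph.* Counting edges in Lemma 4.3 gives $2|I|\le2|Y|\le2|I|$. Hence no edge of either graph leaves $I\cup Y$. The same holds with $x$ and $x'$ exchanged.

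(d) *Distinct cycles through a node $v$ give it distinct heights.* If $h_v(x)=h_v(x')$, then by (c) all nodes on the cycle of $G(x)$ through $v$ have the same heights at $x'$. That cycle therefore also lies in $G(x')$.

Consider the following random procedure. Visit the nodes in a uniformly random order. At a node $v$ that is not on a previously chosen cycle, pick $s\ge1$ with probability $2^{-s}$. A *candidate* is a cycle through $v$ with $s$ nodes that lies, together with all previously chosen cycles, in $G(x')$ for some $x'\in\mathcal X$. Choose a candidate uniformly, and abort if there is none.

Fix $x\in\mathcal X$. Given the order, the procedure outputs $G(x)$ with probability $\prod_O2^{-|O|}/m_O$. The product is over the cycles $O$ of $G(x)$, and $m_O$ is the number of candidates when $O$ is chosen.

Fix such a cycle $O$ with $s$ nodes, and condition on the identity of its first node $v$. Sort by increasing height of $v$ the cycles through $v$ that place it higher than $O$ does. List their nodes outside $O$ in order of first appearance, resolving ties by a fixed rule. Let $g^+$ be the length of the longest prefix of this list whose nodes are all visited after $v$. Define $g^-$ in the same way from the lower cycles, sorted by decreasing height.

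We claim that each candidate uses only nodes of $O$ and of these two prefixes. By (d) and symmetry, it suffices to consider a candidate in $G(x')$ with $h_v(x')>h_v(x)$. By (a), each node $w$ visited before $v$ has $h_w(x')=h_w(x)$. Now take any $x''\in\mathcal X$ with $h_v(x)<h_v(x'')\le h_v(x')$. By (c), every node $w$ on its cycle through $v$ satisfies $h_w(x)<h_w(x'')\le h_w(x')$. No such node is visited before $v$, which proves the claim.

By (b),

$$m_O\le\binom{s+g^++g^-}{s}100^s\le\big(100e\,(1+g^+/s)(1+g^-/s)\big)^s.$$

Given that $v$ is first in $O$, it precedes $y$ specified other nodes with probability $s/(s+y)$. Hence $\Pr[1+g^\pm/s\ge t]\le1/t$ for $t\ge1$, and so $\mathbb E\ln(1+g^\pm/s)\le1$. It follows that $\mathbb E\ln m_O\le s\ln(100e^3)$.

By Jensen's inequality, the procedure outputs $G(x)$ with probability at least $(200e^3)^{-2u}$. By (a), these events are disjoint for distinct $x$. □

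PROOF OF THEOREM 4.1. We now use all $2n$ targets and all $k$ types. For each pattern $\sigma$, the points at which every type $j$ is adjacent to $\sigma(j)$ form a nonempty polytope. Call the vertices of these polytopes *corners*.

At a corner $x$, let $d_j+1$ be the degree of type $j$, and call target $i$ *extreme* if $x_i\in\{0,1\}$. The active constraints consist of $\sum_jd_j$ tie equations and one equation for each extreme target. They have rank $2n$, and they are independent by (G). Thus $\sum_jd_j\le2n$, and $x$ lies in at most $\prod_j(d_j+1)\le2^{2n}$ of the polytopes. It therefore suffices to count corners.

Each component of $G(x)$ supplies exactly as many equations as it has targets. Equivalently, its number of edges plus its number of extreme targets equals its number of nodes. So either it is a tree with one extreme target, or it has exactly one cycle and no extreme target.

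Record the following data about $x$.

- The targets at $0$, the targets at $1$, and the set $U$ of targets on cycles. There are at most $4^{2n}$ choices.
- The numbers $d_j$. There are at most $\binom{k+2n}{2n}$ choices.
- The set $J$ of types on cycles. These types have $d_j>0$, so there are at most $2^{2n}$ choices.
- The restriction $x_U$. The graph $G_{U,J}(x_U)$ is the union of the cycles, so Lemma 4.5 leaves at most $(200e^3)^{4n}$ choices.

It remains to show that the record determines $x$. Suppose that $x\ne x'$ have the same record. We may assume that the set $I$ of Lemma 4.3 is nonempty. It contains no extreme target and no target of $U$.

In $G(x)$, the $\sum_{j\in Y}(d_j+1)$ edges at $Y$ form a forest on $I\cup Y$. Hence $\sum_{j\in Y}d_j\le|I|-1$.

In $G(x')$, orient every edge that is not on a cycle toward the cycle or extreme target of its component. Each $i\in I$ has an outgoing edge, which ends in $Y$, and each type $j$ has at most $d_j$ incoming edges. Hence $|I|\le\sum_{j\in Y}d_j$, a contradiction. □

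## 5. UPPER BOUNDS – FULL INFORMATION

The full information bound follows directly from the count.

**THEOREM 5.1.** *In every security game with full information, there is an algorithm with $\mathbb ER_T=O(\min\{T,\sqrt{TD}\})$ against every adaptive adversary.*

PROOF. Since $R_T\le2T$, we may assume $T\ge D$. Apply Proposition 1 with $f_t=y_t$ and $\eta=\sqrt{D/T}$, and play $q_t$ in round $t$. By (1), the conditional expectation of $v_{a_t}(p_t)$ is $\langle q_t,y_t\rangle$. Therefore $\mathbb ER_T\le1+2\ln|\mathcal F|/\eta+2\eta T$, and Corollary 4.2 completes the proof. □

## 6. UPPER BOUNDS – PARTIAL INFORMATION

We now prove the upper half of the main result.

**THEOREM 6.1.** *In every security game with partial information, there is an algorithm with*

$$\mathbb ER_T=O\big(\sqrt{TkD}\big)$$

*against every adaptive adversary. For each $\delta\in(0,1)$, there is also an algorithm with $R_T=O\big(\sqrt{Tk(D+\ln(1/\delta))}\big)$ with probability at least $1-\delta$.*

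### 6.1. Overview of the Approach

The attacked target reveals $v_{a_t}(p_t)$, and so it reveals $y_t(S)$ for every level set $S$ of $p_t$. Moreover, $y_t(S)$ is linear in the vector $S\in\mathbb R^k$. We can therefore treat $\mathcal F$ as the action set of a linear bandit. The defender cannot earn the payoff of a single level set, but by (1) she can earn the payoff of any distribution in $\mathcal Q$. We accordingly keep the weights in $\mathcal Q$.

**ALGORITHM 1: LEARNING OVER LEVEL SETS**

Fix $0<\eta\le1/(4k)$, put $\gamma=2\eta k$, and take $\pi$ from Proposition 2. Initialize $q_1$ as in Proposition 1. In round $t$:

1. With probability $1-\gamma$, play $q_t$, draw $z$ uniformly from $(0,1]$, and set $S_t=S(p_t,z)$. Otherwise draw $S_t$ from $\pi$, and commit to any $p_t$ that has $S_t$ as a level set.
2. Compute $y_t(S_t)$ from the attacked target.
3. With $M_t=M((1-\gamma)q_t+\gamma\pi)$, set
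$$\hat y_t(S)=S^\top M_t^{-1}S_t\;y_t(S_t),\qquad\psi_t(S)=S^\top M_t^{-1}S.$$
4. Update as in Proposition 1 with $f_t=\hat y_t+\eta\psi_t$.

### 6.2. Controlling the Estimators

Write $v_t=v_{a_t}(p_t)$ and $\Lambda=\ln(3|\mathcal F|/\delta)$.

**LEMMA 6.2.** *We always have $|\eta\hat y_t|\le1/2$ and $\eta\psi_t\le1/2$ pointwise, and $\langle q_t,\psi_t\rangle\le2k$. With probability at least $1-\delta$, all of the following hold:*

$$\sum_ty_t(S)\le\sum_tf_t(S)+\Lambda/\eta\quad\text{for every }S\in\mathcal F,\tag{2}$$

$$\sum_t\langle q_t,\hat y_t\rangle\le\sum_tv_t+8\eta kT+\Lambda/\eta,\tag{3}$$

$$\eta\sum_t\langle q_t,\hat y_t^2\rangle\le4\eta kT+\Lambda/\eta.\tag{4}$$

PROOF. Since $M_t\succeq\gamma M(\pi)$, we have $\psi_t\le k/\gamma=1/(2\eta)$. Cauchy–Schwarz gives the same bound on $|\hat y_t|$. Since $M(q_t)\preceq2M_t$, we have $\langle q_t,\psi_t\rangle\le2k$.

Let $\mathbb E_t$ condition on the past and on $a_t$. Then $\mathbb E_tS_tS_t^\top=M_t$, and hence

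$$\mathbb E_t\hat y_t=y_t,\qquad\mathbb E_t\hat y_t^2\le\psi_t,\qquad\mathbb E_t\langle q_t,\hat y_t^2\rangle\le2k.$$

We apply Proposition 3 with failure probability $\delta/(3|\mathcal F|)$ to each of the following sequences, and take a union bound.

For (2), take $X_t=-\eta\hat y_t(S)$, once for each $S$.

For (3), take $X_t=\eta(\langle q_t,\hat y_t\rangle-v_t)$. By (1), $\mathbb E_tv_t\ge(1-\gamma)\langle q_t,y_t\rangle$, so $\mathbb E_tX_t\le\eta\gamma=2\eta^2k$. Also $\mathbb E_tX_t^2\le2\eta^2(2k+1)\le6\eta^2k$.

For (4), take $X_t=\eta^2\langle q_t,\hat y_t^2\rangle\in[0,1]$. Then $\mathbb E_tX_t^2\le\mathbb E_tX_t\le2\eta^2k$. □

### 6.3. Putting It All Together

PROOF OF THEOREM 6.1. Lemma 6.2 gives $\eta f_t\le1$ and $f_t^2\le2\hat y_t^2+\eta\psi_t$. On the event of the lemma, (4) yields

$$\eta\sum_t\langle q_t,f_t^2\rangle\le9\eta kT+2\Lambda/\eta.$$

For every $p\in\mathcal E$, we apply (1) and (2), then Proposition 1, and then (3):

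$$\begin{aligned}\sum_tv_{a_t}(p)&\le\sum_t\langle\nu_p,f_t\rangle+\Lambda/\eta\\&\le\sum_t\langle q_t,f_t\rangle+9\eta kT+4\Lambda/\eta\\&\le\sum_tv_t+19\eta kT+5\Lambda/\eta.\end{aligned}$$

Thus, for every $\delta$, with probability at least $1-\delta$,

$$R_T\le1+38\eta kT+\frac{10}\eta\ln\frac{3|\mathcal F|}\delta.\tag{5}$$

For the high-probability bound, choose $\eta=\sqrt{\Lambda/(kT)}$. For the expectation, choose $\eta=\sqrt{\ln(3|\mathcal F|)/(kT)}$ and integrate the tail bound (5). If the chosen value exceeds $1/(4k)$, the required bound follows from $R_T\le2T$. Corollary 4.2 completes the proof. □

## 7. LOWER BOUNDS

We show that both upper bounds are tight.

**THEOREM 7.1.** *For all $n\ge6$, $k\ge2$, and $T\ge k^3$, there is a security game with one resource in which, for every partial information algorithm, some distribution of i.i.d. attackers forces $\mathbb ER_T=\Omega(\sqrt{TkD})$.*

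**THEOREM 7.2.** *For all $n\ge3$, $k\ge2$, and $T\ge1$, there is a security game with one resource in which an oblivious adversary forces $\mathbb ER_T=\Omega(\min\{T,\sqrt{TD}\})$ on every full information algorithm.*

### 7.1. Twin Attackers

Both proofs use two special targets $\oplus$ and $\ominus$. We call the other $n-2$ targets *gates*. Regardless of coverage, the defender receives $1$ from an attack on $\oplus$, $-1$ from an attack on $\ominus$, and $0$ from an attack on a gate. Her resource covers any one target. For a gate $i$, write $x_i=np_i$. Every $x\in[0,1]^{n-2}$ is feasible.

A set $I$ of gates and a vector $c\in[0,1]^I$ define a pair of *twins*. Both have utility $c_i/n-p_i$ at each gate $i\in I$. The positive twin has utility $0$ at $\oplus$, and the negative twin has utility $0$ at $\ominus$. All their other utilities are $-1$. Each twin breaks ties first toward his own special target, and then by a common order.

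If $x_i\ge c_i$ for all $i\in I$, the twins attack $\oplus$ and $\ominus$, respectively. Otherwise they attack the same gate. Attacks on gates therefore reveal nothing about which twin is more frequent. When a construction uses fewer than $k$ distinct types, we add types that never appear.

The full information bound follows from the phase argument of Ben-David et al. [2009].

PROOF OF THEOREM 7.2. Let $d=\min\{n-2,\lfloor k/2\rfloor\}$, and let $h\ge1$ be the largest integer with $2d(2^h-1)\le k$. Then $dh=\Omega(D)$. For each of $d$ gates, create twins at every threshold in $\{1,\dots,2^h-1\}/2^h$.

Divide time into $P=\min\{dh,T\}$ nearly equal phases, and assign at most $h$ phases to each gate. The adversary keeps an interval for each gate, initially $[0,1)$. During a phase he uses the twins at the midpoint of that gate's interval, with a uniformly random sign in each round. He then keeps the upper half of the interval if the signs have a positive sum, and the lower half otherwise.

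Every algorithm has expected payoff zero. A strategy in all the final intervals earns the positive part of each phase's sum. Its expected payoff is $\Omega(P\sqrt{T/P})=\Omega(\sqrt{TP})$. □

### 7.2. Hiding a Point

Twins let us build payoff functions from indicators of orthants, and hence from indicators of boxes. We will give random weights to boxes from many grids, and raise the weights of the boxes that contain a hidden point. No single box stands out, although together they make the hidden point far better than a typical point.

Let $h$ be a large integer, and put

$$r=4^h,\qquad H=3^h,\qquad\rho=2^{\lceil(4/3)^h\rceil}.$$

Let $\mathcal C\subset[0,H)$ consist of the integers whose $h$ ternary digits are all $0$ or $2$. Fix an integer $\kappa\ge1$. Each $(u,v)\in\mathcal C^2$ defines a *grid*, which partitions $[0,1)^4$ into half-open boxes with sides

$$\kappa^{-1}\rho^{-u},\qquad\rho^{-(H-u)},\qquad\rho^{-v},\qquad\rho^{-(H-v)}.$$

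There are $r$ grids, each with $m=\kappa\rho^{2H}$ boxes, so there are $K=rm$ boxes in total. We have $\rho^{2H}\le2^{4r}$, and we require $m\le2^{17r}$. For $x\in\mathbb R^4$, let $\chi(x)\in\{0,1\}^K$ indicate the boxes that contain $x$.

Set $\beta=500$ and $\lambda=\sqrt{\varepsilon m/T}$. In the *hidden point problem*, $x^*$ is uniform in $[0,1)^4$, $\zeta$ is an independent standard Gaussian vector in $\mathbb R^K$, and

$$\theta=\zeta+\beta\chi(x^*).$$

In each of $T$ rounds, a learner chooses $x_t\in\mathbb R^4$ and observes $\lambda\langle\theta,\chi(x_t)\rangle$ plus independent standard Gaussian noise.

**LEMMA 7.3.** *There are universal constants $h_0$ and $\varepsilon_0>0$ such that, if $h\ge h_0$ and $\varepsilon\le\varepsilon_0$, every randomized learner satisfies $\mathbb E\langle\chi(x^*),\chi(x_t)\rangle\le r/8$ for all $t\le T$.*

The proof uses the following variant of the Rademacher–Menshov inequality, which we prove in Appendix A. Let $J=1+\lceil\log_2K\rceil=O(r)$.

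**CLAIM 7.3.1.** *Suppose that $g_s\in\mathbb R^K$ satisfies $\int_0^Tg_sg_s^\top ds\preceq I$. If $B_s\in\mathbb R^K$ is coordinatewise nondecreasing in $s$ and $0\le B_s\le w$, then $\int_0^T\langle g_s,B_s\rangle^2ds\le J^2\|w\|^2$.*

PROOF OF LEMMA 7.3. We proceed in four steps.

*Step 1: Likelihood ratios.* Let $\mathbb P_0$ be the model in which $\theta=\zeta$. Under $\mathbb P_0$, the posterior of $\theta$ after round $t$ is Gaussian, with mean $\hat\theta_t$ and covariance $V_t$. Put $c_t=\lambda\chi(x_t)$. The Gaussian update, starting from $\hat\theta_0=0$ and $V_0=I$, is

$$g_t=\frac{V_{t-1}c_t}{\sqrt{1+c_t^\top V_{t-1}c_t}},\qquad V_t=V_{t-1}-g_tg_t^\top,\qquad\hat\theta_t=\hat\theta_{t-1}+g_t\xi_t.$$

Here the normalized prediction errors $\xi_t$ are independent standard Gaussians. Since $\|g_t\|^2\le\|c_t\|^2\le\lambda^2r$, the matrix $Q=\sum_tg_tg_t^\top=I-V_T$ satisfies

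$$0\preceq Q\preceq I,\qquad\|Q\|_F^2\le\operatorname{tr}Q\le\varepsilon K.\tag{6}$$

Put $\mu_x=\beta\chi(x)$. Given $x^*=x$, the transcript, including the learner's random seed, has the following density with respect to $\mathbb P_0$:

$$\mathbb E_0\big[e^{\langle\mu_x,\theta\rangle-\|\mu_x\|^2/2}\mid\text{transcript}\big]=\exp\Big(\sum_t\langle\mu_x,g_t\rangle\xi_t-\tfrac12\mu_x^\top Q\mu_x\Big).$$

To stop this density without overshoot, we pass to continuous time. Join the partial sums of the $\xi_t$ by independent Brownian bridges. Under $\mathbb P_0$ this gives a Brownian motion $W$. The process $g_s=g_{\lceil s\rceil}$ is predictable in the filtration generated by $W$ and the seed. The density process is

$$\exp\Big(\int_0^s\langle\mu_x,g_u\rangle\,dW_u-\tfrac12\omega_s(x)\Big),\qquad\text{where }\omega_s(x)=\int_0^s\langle\mu_x,g_u\rangle^2du.$$

Fix an integer $j_0$ with $3\beta^2(3/4)^{j_0}\le1/20$, and put $\alpha=3^{-j_0}/10$. We take $h\ge j_0$. Let $\tau_x$ be the first time at which $\omega_s(x)=\alpha r$, or $T$ if there is none. Let $L_s(x)$ be the density process stopped at $\tau_x$. It is a martingale with all moments finite, and $\mathbb E_0L_T(x)^2\le e^{\alpha r}$.

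For a box $R$, let $Z_s(R)$ be the average of $L_s(x)$ over $x\in R$. For a partition $\Pi$ of the cube into congruent boxes, define

$$\phi(\Pi)=\frac1{|\Pi|}\sum_{R\in\Pi}\mathbb E_0Z_T(R)^2.$$

By Jensen's inequality, refining $\Pi$ cannot decrease $\phi(\Pi)$, and $\phi(\Pi)\le e^{\alpha r}$.

*Step 2: A recursion over scales.* For $0\le j\le h$, a *$j$-cluster* is a set of $4^j$ grids whose indices $u,v$ agree outside their last $j$ ternary digits. Its partition is the common refinement of its grids. Let $\phi_j$ be the largest value of $\phi$ on the partition of a $j$-cluster. For $i\ge1$, put $\Delta_i=\rho^{3^{i-1}}$.

Take a grid outside a $j$-cluster, and let $i>j$ be the least level at which one cluster contains both. Then one of the grid's indices is at distance at least $3^{i-1}$ from the interval spanned by the corresponding indices of the $j$-cluster. The grid therefore cuts every cell of the cluster's partition into the same number $\Delta\ge\Delta_i$ of congruent pieces. The resulting partition is coarser than that of the $i$-cluster, so its value of $\phi$ is at most $\phi_i$.

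We claim that, for $j<h$,

$$\phi_j\le e^{3\beta^24^j}\Big(1+6J^2\beta^2r\max_{i>j}\frac{\phi_i}{\Delta_i}\Big).\tag{7}$$

Fix a cell $R$ of the partition of a $j$-cluster, and abbreviate $Z_s=Z_s(R)$. For $x\in R$, write $\mu_x=\bar\mu+\mu'_x$, where $\bar\mu$ consists of the coordinates belonging to the cluster's grids. The vector $\bar\mu$ is the same throughout $R$, and $\|\bar\mu\|^2=\beta^24^j$. Define

$$A_s=\operatorname{avg}_{x\in R}L_s(x)\mu'_x,\qquad B_s=\operatorname{avg}_{x\in R}L_s(x)\mathbf 1[\tau_x\le s]\,\mu'_x.$$

Then $A$ is a martingale, $B$ is coordinatewise nondecreasing, and $0\le B_s\le A_T$. We have

$$dZ_s=\big(\bar Z_s\langle\bar\mu,g_s\rangle+\langle A_s-B_s,g_s\rangle\big)\,dW_s,$$

where $\bar Z_s=\operatorname{avg}_{x\in R}L_s(x)\mathbf 1[s<\tau_x]$ lies in $[0,Z_s]$.

Apply Itô's formula to $Z_s^2\exp(-3\int_0^s\langle\bar\mu,g_u\rangle^2du)$. By (6), the exponential factor lies between $e^{-3\|\bar\mu\|^2}$ and $1$. Hence

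$$e^{-3\|\bar\mu\|^2}\mathbb E_0Z_T^2\le1+3\,\mathbb E_0\int_0^T\big(\langle A_s,g_s\rangle^2+\langle B_s,g_s\rangle^2\big)ds.$$

The martingale property gives $\mathbb E_0\langle A_s,g_s\rangle^2\le\mathbb E_0\langle A_T,g_s\rangle^2$. By (6) and Claim 7.3.1, the right side is therefore at most $1+6J^2\,\mathbb E_0\|A_T\|^2$.

An outside grid that cuts $R$ into $\Delta$ pieces $R'$ contributes $\beta^2\sum_{R'}Z_T(R')^2/\Delta^2$ to $\|A_T\|^2$. After taking expectations and averaging over $R$, this contribution is at most $\beta^2\phi_i/\Delta_i$. Summing over the at most $r$ outside grids proves (7).

*Step 3: Solving the recursion.* We show that, for large $h$,

$$\phi_j\le\sqrt{\Delta_j}\quad(1\le j\le h),\qquad\phi_0\le2e^{3\beta^2}.\tag{8}$$

Note that $\ln\Delta_j\ge3^{j-h}r/5$. For $j>h-j_0$, the bound follows from $\phi_j\le e^{\alpha r}$.

For $j\le h-j_0$ we use downward induction. The parenthesis in (7) is at most $1+6J^2\beta^2r\rho^{-1/2}$. This is at most $2$ for large $h$, because $J^2r=O(64^h)$ and $\rho\ge2^{(4/3)^h}$. So $\phi_j\le2e^{3\beta^24^j}$, which is the desired bound when $j=0$. When $j\ge1$, we have

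$$3\beta^24^j=3\beta^2(3/4)^{h-j}\,3^{j-h}r\le\tfrac14\ln\Delta_j,$$

and hence $\phi_j\le2\Delta_j^{1/4}\le\sqrt{\Delta_j}$.

*Step 4: The point stays hidden.* Let $\Xi=\int_{[0,1)^4}L_T(x)\mu_x\mu_x^\top dx$. Consider an ordered pair of grids whose common refinement $\Pi$ has $m\Delta$ cells. It contributes $\beta^4\phi(\Pi)/(m\Delta)$ to $\mathbb E_0\|\Xi\|_F^2$. By (8),

$$\mathbb E_0\|\Xi\|_F^2\le\frac{\beta^4}m\big(r\phi_0+r^2\rho^{-1/2}\big)=O(r/m).$$

Changing measure at the stopping time, and then using Cauchy–Schwarz and (6), we get

$$\mathbb E\,\omega_{\tau_{x^*}}(x^*)=\int\mathbb E_0\big[L_T(x)\,\omega_{\tau_x}(x)\big]dx\le\mathbb E_0\operatorname{tr}(Q\Xi)\le\sqrt{\varepsilon K\cdot O(r/m)}=O(\sqrt\varepsilon\,r).$$

If $\tau_{x^*}<T$, then $\omega_{\tau_{x^*}}(x^*)=\alpha r$. For small enough $\varepsilon_0$, Markov's inequality gives $\Pr[\tau_{x^*}<T]\le1/16$.

Finally, fix a grid $\Pi$ and a round $t$. On the event $\tau_x=T$, the stopped density is the full density. The probability that $\tau_{x^*}=T$ and that $x_t$ lies in the same box of $\Pi$ as $x^*$ is therefore at most

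$$\frac1m\,\mathbb E_0\max_{R\in\Pi}Z_T(R)\le\frac1m\Big(\sum_{R\in\Pi}\mathbb E_0Z_T(R)^2\Big)^{1/2}\le\sqrt{\phi_0/m}\le\frac1{16},$$

provided that $h$ is large. Thus $x_t$ and $x^*$ share a box of $\Pi$ with probability at most $1/8$. Summing over the $r$ grids proves the lemma. □

### 7.3. Putting It All Together

We place many copies of the hidden point problem in one game. All copies use the same two special targets, so the defender learns only about the sum of their payoffs.

PROOF OF THEOREM 7.1. Let $K(h)$ be the number of boxes when $\kappa=1$, and let $K_0=K(h_0)$. If $k<32K_0+2$, we need only prove a bound of $\Omega(\sqrt T)$. One pair of twins with uniformly random signs gives this, as in a single phase of Theorem 7.2.

*Parameters.* For larger $k$, set

$$d=\min\Big\{\Big\lfloor\frac{n-2}4\Big\rfloor,\Big\lfloor\frac{k-2}{32K_0}\Big\rfloor\Big\},\qquad K_*=\Big\lfloor\frac{k-2}{32d}\Big\rfloor.$$

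Choose the largest $h$ with $K(h)\le K_*$, and let $\kappa=\lfloor K_*/K(h)\rfloor$. Then $h\ge h_0$ and $K_*/2\le K\le K_*$. Also $rm<K(h+1)\le4r\,2^{16r}$, so $m\le2^{17r}$, as required. We have $d=\Theta(\min\{n,k\})$ and $r=\Omega(\log K)=\Omega(\log(2+k/n))$. Consequently,

$$32dK+2\le k,\qquad dK=\Omega(k),\qquad dr=\Omega(D).\tag{9}$$

*The game.* Form $d$ disjoint groups of four gates. Let $x^l\in\mathbb R^4$ denote the scaled coverage of group $l$. By inclusion–exclusion, the indicator of a box $R$ is

$$\mathbf 1[x\in R]=\sum_cs_c\mathbf 1[x\ge c],$$

where $c$ ranges over the $16$ vertices of $R$ and $s_c\in\{-1,1\}$. Create a pair of twins for each group $l$, box $R$, and vertex $c$. Add one *background* pair with an empty set of gates. These two types always attack $\oplus$ and $\ominus$. There are at most $32dK+2$ distinct types.

Given $\theta^1,\dots,\theta^d\in\mathbb R^K$, assign probability $1/4$ to each background type. Assign the positive and negative twins of $(l,R,c)$ the probabilities

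$$\frac1{64dK}\pm\frac{s_c\lambda\theta^l_R}{2\sqrt{2\pi}}.$$

This is a probability distribution whenever $\lambda k\max_{l,R}|\theta^l_R|\le1$. Under it, the expected payoff of $p$ is $F(p)/\sqrt{2\pi}$, where

$$F(p)=\lambda\sum_{l=1}^d\langle\theta^l,\chi(x^l)\rangle.$$

The probability of an attack on any given gate does not depend on the $\theta^l$. The targets $\oplus$ and $\ominus$ are attacked with probabilities $w(p)\pm F(p)/(2\sqrt{2\pi})$, where $w(p)$ does not depend on the $\theta^l$. Both of these probabilities are at least $1/4$.

*A Gaussian simulation.* Fix a defender algorithm. We can run it on observations $F(p_t)+\mathcal N(0,1)$ as follows. With probability $1/2$, report $\oplus$ or $\ominus$ according to the sign of the observation. Otherwise report the response of a uniformly random one of the $32dK$ non-background twins. Each gate is then reported with its true probability. The special targets are reported with probabilities $w(p)\pm(\Phi(F(p))-1/2)/2$, where $\Phi$ is the standard normal distribution function.

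Draw independent instances $\theta^l=\zeta^l+\beta\chi(x^{*l})$, and define the *overlap*

$$O=\frac1{Tdr}\sum_{t,l}\langle\chi(x^{*l}),\chi(x^l_t)\rangle\in[0,1].$$

Given the other instances, the simulation is a learner for instance $l$. By Lemma 7.3, the expected overlap in the simulation is at most $1/8$.

*Fixing the distribution.* Let $\Gamma_l=\max_x|\langle\zeta^l,\chi(x)\rangle|$. The map $\chi$ takes at most $m^2$ nonzero values, so

$$\mathbb E\Gamma_l\le\sqrt{2r\ln(2m^2)}\le7r.$$

Similarly, $\mathbb E\max_{l,R}|\theta^l_R|\le\beta+\sqrt{2\ln(2dK)}$, which is at most a constant times $\sqrt{dr}$. Since $T\ge k^3$ and $k\ge drm$, we have $\lambda k\le\sqrt{\varepsilon/(dr)}$. For a small enough constant $\varepsilon$, Markov's inequality shows that each of the following fails with probability at most $1/4$:

1. Given the instances, the expected overlap in the simulation is at most $1/2$.
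2. $\sum_l\Gamma_l\le d\beta r/16$.
3. $\lambda k\max_{l,R}|\theta^l_R|\le1$.

Fix instances that satisfy all three conditions. By the third, they define a distribution over types. We draw the attackers i.i.d. from it.

*Returning to the game.* By the second condition, $|F(p)|\le2\lambda d\beta r$ for every $p$. Since $d^2r^2m\le k^2$, this gives $F(p)^2\le4\beta^2\varepsilon k^2/T$.

By Taylor's theorem, the simulated and true probabilities of each special target differ by at most $|F(p)|^3/30$. The relative entropy of the simulated feedback with respect to the true feedback is at most their $\chi^2$ divergence, which is at most $F(p)^6$. By the chain rule, the relative entropy of the full transcripts is at most

$$T\,(4\beta^2\varepsilon k^2/T)^3\le(4\beta^2\varepsilon)^3.$$

For small enough $\varepsilon$, Pinsker's inequality bounds their total variation distance by $1/8$. The expected overlap in the true game is therefore at most $5/8$.

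Compare the algorithm with the feasible strategy $p^*$ that has $x^l=x^{*l}$ in every group. We obtain

$$\mathbb ER_T\ge\frac1{\sqrt{2\pi}}\,\mathbb E\sum_t\big(F(p^*)-F(p_t)\big)\ge\frac{\lambda T}{\sqrt{2\pi}}\Big(\frac38d\beta r-2\sum_l\Gamma_l\Big)\ge\frac{\beta\lambda Tdr}{4\sqrt{2\pi}}.$$

Finally, $\lambda Tdr=\sqrt{\varepsilon T\cdot dK\cdot dr}$, which is $\Omega(\sqrt{TkD})$ by (9). □

## 8. DISCUSSION

**The value of identifying attackers.** For $n\ge6$, $k\ge2$, and $T\ge k^3$, observing types reduces the minimax regret by a factor of $\Theta(\sqrt k)$. This factor does not depend on the number of targets.

**The power of the adversary.** Balcan et al. [2015] asked about adaptive adversaries under partial information. In the same range of parameters, Theorems 6.1 and 7.1 show that adaptive, oblivious, and i.i.d. attackers lead to the same worst-case regret up to a constant factor.

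**Short horizons and few targets.** Theorem 7.1 does not cover $T<k^3$ or $n\le5$. Some condition on the horizon is necessary, since $R_T\le2T$, but we do not know the weakest one. The constants in our proofs are universal but far from practical.

**Computational complexity.** Our results concern information only. Algorithm 1 maintains a weight for each level set and may need exponential time. It remains open whether the optimal rate can be attained in polynomial time given an oracle for the offline Bayesian security game.

## A. PROOF OF CLAIM 7.3.1

For a set $E$ of coordinates, let $w_E$ equal $w$ on $E$ and zero elsewhere. Put $E(s,u)=\{e:B_s(e)>u\,w(e)\}$. Then $B_s=\int_0^1w_{E(s,u)}\,du$. By Jensen's inequality, it suffices to prove the bound for $w_{E(s,u)}$ with $u$ fixed.

The sets $E(s,u)$ grow with $s$, so they are prefixes of a single ordering of the coordinates. Partition this ordering into dyadic blocks at each of the $J$ scales $1,2,\dots,2^{J-1}$. Every prefix is a disjoint union of at most $J$ blocks. By Cauchy–Schwarz,

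$$\langle g_s,w_{E(s,u)}\rangle^2\le J\sum_{\text{blocks }E}\langle g_s,w_E\rangle^2.$$

Integrating over $s$ bounds the right side by $J\sum_E\|w_E\|^2$. Each coordinate lies in one block at each scale, so this equals $J^2\|w\|^2$. □
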